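\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Ranking in Geometric Representations of Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual encoders can represent reachability in a Directed Acyclic Graph (DAG) with few dimensions. Gokhale et al.\ showed that $3$ dimensions suffice for rooted trees, $k+3$ for DAGs with $k$ cross-edges, and $O(t\log n)$ for $n$-vertex DAGs of treewidth $t$. A retrieval system must also order what it retrieves. We ask how many dimensions are needed if nearer descendants must receive higher scores.

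The two parameters now behave very differently. For Hasse diagrams with $k$ cross-edges, $k+3$ dimensions still suffice, and $k+1$ can be necessary. At treewidth $3$, exact ranking can require $n/4$ dimensions. We therefore study approximate ranking, in which only distances that differ by a factor greater than $c$ must be ordered. For $c=1+\eps$ and fixed treewidth $t\ge4$, the worst-case dimension is $\eps^{-2}$ up to polylogarithmic factors, down to $\eps=n^{-1/8}$. For every constant $c>1$ and $4\le t\le\log n$, it is $2^{\Theta(\log\log n+\sqrt{t\log\log n})}$. Thus ranking within a constant factor is possible in polylogarithmic dimension exactly up to treewidth $O(\log\log n)$.
\end{abstract}

\section{Introduction}

In dense retrieval, a query $u$ and a document $v$ are mapped to vectors $a_u,b_v\in\mathbb R^d$, and documents are returned in decreasing order of $\langle a_u,b_v\rangle$. Since $d$ governs the cost of storage and search, it matters which notions of relevance can be expressed when $d$ is small \cite{weller}.

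In \emph{hierarchical retrieval} \cite{you}, the documents are the vertices of a DAG, and $v$ is relevant to $u$ if it is reachable from $u$. Gokhale, Indyk, Liu, Silwal, Wang and Xu \cite{source} showed that this relation has compact embeddings whenever the DAG is close to a tree, as measured either by its number of cross-edges or by its treewidth.

Their guarantee concerns only the sign of the score. A user who asks for ``Animals'' will see the first few results, and would expect ``Mammals'' to come before ``Toy Poodles''. Ranking of this kind is already a benchmark: Rozonoyer et al.\ \cite{arr} train models to list the WordNet ancestors of a concept, nearest first. They also prove that dual encoders need linear dimension to produce \emph{all} orderings of a corpus. That theorem does not apply to a hierarchy, which asks for only $n$ closely related orderings. This leaves a basic question: \emph{do the structural parameters that make a hierarchy easy to retrieve from also make it easy to rank?}

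\begin{table}[h]
\centering\small
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
\textbf{Graph Class} & \textbf{Factor} & \textbf{Upper Bound} & \textbf{Lower Bound}\\\hline
Rooted trees & exact & $3$ (Thm.~\ref{thm:tree}) & $3$ \cite{source}\\\hline
Reduced, $k$ cross-edges & exact & $k+3$ (Thm.~\ref{thm:cross}) & $k+1$ (Thm.~\ref{thm:cyclic})\\\hline
Treewidth $3$ & exact & $n$ (trivial) & $\lfloor n/4\rfloor$ (Thm.~\ref{thm:cyclic})\\\hline
Fixed treewidth, depth $h$ & exact & $\widetilde O(h^2)$ (Cor.~\ref{cor:depth}) & $\Omega(h^2)$ (Thm.~\ref{thm:lb})\\\hline
Fixed treewidth & $1+\eps$ & $\widetilde O(\eps^{-2})$ (Thm.~\ref{thm:tw}) & $\Omega(\eps^{-2}\log^2n)$ (Thm.~\ref{thm:lb})\\\hline
Treewidth $t\le\log n$ & constant $>1$ & \multicolumn{2}{c}{$2^{\Theta(\log\log n+\sqrt{t\log\log n})}$ (Cor.~\ref{cor:main})}
\end{tabular}}
\caption{Worst-case dimension for ranking by distance; $\widetilde O$ hides factors polylogarithmic in $n$. In the last three rows, the lower bounds assume treewidth at least $4$, $2\log n\le h\le n^{1/8}$ and $\eps\ge n^{-1/8}$.\label{tab}}
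\end{table}

\paragraph{Our results}
The answer depends on the parameter; see Table~\ref{tab}.
\begin{itemize}
\item \emph{Cross-edges:} Ranking fits within the known bound for retrieval. If no edge of the DAG is implied by the others, then $k+3$ dimensions give an exact ranking. This is optimal up to an additive $2$.
\item \emph{Treewidth:} Exact ranking can need linear dimension already at treewidth $3$. Approximation restores compactness, and our main results determine its cost: quadratic in the accuracy $1/\eps$, and exponential in $\sqrt{t\log\log n}$. For example, at treewidth $\log n$, retrieval takes $O(\log^2n)$ dimensions, whereas ranking within a factor of $100$ takes $2^{\Theta(\sqrt{\log n\log\log n})}$.
\end{itemize}

The lower bounds of \cite{source} come from sign rank, which examines one threshold at a time. The difficulty in ranking is to respect many thresholds at once, while each query remains free to rescale its scores by any increasing function. Our main tool is a gadget of constant treewidth that removes this freedom. It forces almost every query to space its scores out, and so turns a purely ordinal guarantee into an entrywise approximation of a matrix of our choice (Lemma~\ref{lem:approx}).

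All of our results are theoretical, and we report no experiments. Appendix~\ref{app:related} discusses further related work.

\section{Preliminaries}

Logarithms are binary. Let $G=(V,E)$ be a directed graph on $n$ vertices. We write $\dist(u,v)$ for the number of edges on a shortest directed path from $u$ to $v$, with $\dist(u,u)=0$, and $\dist(u,v)=\infty$ if there is no such path. The \emph{depth} of a DAG is the length of its longest directed path.

\begin{definition}[Ranking Embedding]
Let $c\ge1$. A \emph{$c$-ranking embedding} of dimension $d$ is a pair of maps $a,b:V\to\mathbb R^d$ such that for all $u,v,w\in V$:
\begin{enumerate}
\item $\langle a_u,b_v\rangle>0$ if and only if $\dist(u,v)<\infty$;
\item if $c\cdot\dist(u,v)<\dist(u,w)$, then $\langle a_u,b_v\rangle>\langle a_u,b_w\rangle$.
\end{enumerate}
It is \emph{exact} if $c=1$.
\end{definition}

The first condition alone defines the reachability embeddings of \cite{source}. Our constructions will in fact order the scores of any two pairs $(u,v)$ and $(u',v')$, so exchanging $a$ and $b$ ranks ancestors instead of descendants.

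\begin{definition}[Cross-Edges]
A \emph{spanning forest} of a DAG is a spanning subgraph $F$ with all in-degrees at most one. An edge $(u,v)$ is a \emph{cross-edge} if $F$ has no directed path from $u$ to $v$. A DAG is \emph{reduced} if deleting any edge changes its reachability relation, that is, if it is a Hasse diagram.
\end{definition}

Treewidth always refers to the underlying undirected graph. Recall that if a node $z$ of a tree decomposition lies on the tree path between nodes $x$ and $y$, then the bag $B_z$ meets every path of the graph from $B_x$ to $B_y$. We use shallow decompositions.

\begin{theorem}[Bodlaender \cite{bodlaender}]\label{thm:shallow}
An $n$-vertex graph of treewidth $t$ has a rooted tree decomposition of depth $O(\log n)$ whose bags have at most $3t+3$ vertices.
\end{theorem}

Finally, we need two matrix parameters. The \emph{approximate rank} $\rank_\delta(M)$ is the least rank of a real matrix within $\delta$ of $M$ in every entry. The norm $\gamma_2(M)$ is the minimum of $\max_{i,j}\|x_i\|\|y_j\|$ over all representations $M_{ij}=\langle x_i,y_j\rangle$. It satisfies $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$ for the entrywise product, as one sees by tensoring the vectors. It does not increase when rows or columns are deleted or repeated, or when zero rows or columns are added. For a block-diagonal matrix it is the maximum over the blocks, and for an all-ones matrix it is $1$. The Johnson--Lindenstrauss lemma has the following standard consequence.

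\begin{lemma}[see \cite{leeshraibman}]\label{lem:jl}
If $M$ is an $n\times n$ matrix with $\gamma_2(M)\le\Gamma$, where $\Gamma\ge1$ and $n\ge2$, then $\rank_{1/5}(M)=O(\Gamma^2\log n)$.
\end{lemma}

\section{Ranking Embeddings for Directed Trees}

For trees, it is enough to rescale the parabola construction of \cite{source}. We record the details for use in the next section.

\begin{theorem}\label{thm:tree}
Every forest of rooted directed trees has an exact ranking embedding of dimension $3$.
\end{theorem}

\begin{proof}
Put $B=4n^2$. It suffices to arrange that
\begin{equation}\label{eq:scale}
\langle a_u,b_v\rangle\in\bigl[B^{-\dist(u,v)},\,B^{1-\dist(u,v)}\bigr)\ \text{ if }\dist(u,v)<\infty,\qquad \langle a_u,b_v\rangle<0\ \text{ otherwise}.
\end{equation}
Number the vertices in preorder by $x_v\in[n]$. The descendants of $u$, including $u$, are numbered by an interval $[x_u,x'_u]$. Let
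\[
P_u(x)=(2x-2x_u+1)(2x'_u+1-2x)=\alpha_u+\beta_ux+\gamma_ux^2 .
\]
Then $P_u(x_v)\in[1,B)$ if $v$ is a descendant of $u$, and $P_u(x_v)<0$ otherwise. With $\dep(v)$ the distance from $v$'s root to $v$, set
\[
a_u=B^{\dep(u)}(\alpha_u,\beta_u,\gamma_u),\qquad b_v=B^{-\dep(v)}(1,x_v,x_v^2).
\]
The score is $B^{\dep(u)-\dep(v)}P_u(x_v)$, which satisfies \eqref{eq:scale}.
\end{proof}

\section{Ranking Embeddings for DAGs Parameterized by Cross-Edges}

The construction of \cite{source} repairs a cross-edge by adding a large positive term, which overrides the order of the scores. Instead, we cut the DAG at every vertex with several parents and give each piece one coordinate. All pieces share the two remaining coordinates, at widely separated scales.

\begin{theorem}\label{thm:cross}
A DAG in which $r$ vertices have in-degree at least two has an exact ranking embedding of dimension $r+3$. In particular, a reduced DAG with $k$ cross-edges has one of dimension $k+3$.
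\end{theorem}

\begin{proof}
In a reduced DAG, every edge outside the spanning forest is a cross-edge. Every vertex of in-degree at least two is the head of such an edge, so $r\le k$. It remains to prove the first statement.

Let $y_1,\dots,y_r$ be the vertices of in-degree at least two, in topological order. Deleting all edges that enter them leaves a forest $F$. Let $C_i$ be the tree of $F$ rooted at $y_i$, and let $C_0$ be the union of the other trees. Take $B$, $x_v$, $P_u$ and $\dep$ from the proof of Theorem~\ref{thm:tree}, applied to $F$.

Let $u\in C_j$ and $v\in C_i$. A path can enter $C_i$ only through $y_i$, and cannot enter $C_0$ at all. By acyclicity, it cannot leave $C_i$ and return. Hence:
\begin{itemize}
\item if $i=j$, then $\dist(u,v)$ is the same in $G$ as in $F$;
\item if $i\ne j$, then $u$ reaches $v$ exactly when $i\ge1$ and $u$ reaches $y_i$. In that case $i>j$ and $\dist(u,v)=\dist(u,y_i)+\dep(v)$.
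\end{itemize}
Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$. For constants $\eta,R>0$ to be chosen, define
\[
a_u=\bigl(\eta^{-j}B^{\dep(u)}\beta_u,\ \eta^{-j}B^{\dep(u)}\gamma_u;\ z_u\bigr),\qquad
b_v=B^{-\dep(v)}\bigl(\eta^ix_v,\ \eta^ix_v^2;\ e_i\bigr),
\]
where $z_u\in\mathbb R^{r+1}$ has coordinates
\[
z_u[l]=\begin{cases}B^{\dep(u)}\alpha_u& l=j,\\ 2B^{-\dist(u,y_l)}& l\ne j,\ l\ge1,\text{ and $u$ reaches }y_l,\\ -R&\text{otherwise.}\end{cases}
\]
We verify \eqref{eq:scale} in three cases.
\begin{itemize}
\item \textbf{Case 1: $i=j$.} The score is $B^{\dep(u)-\dep(v)}P_u(x_v)$, as in Theorem~\ref{thm:tree}.
\item \textbf{Case 2: $i\ne j$ and $u$ reaches $v$.} The score is
\[
B^{-\dep(v)}\Bigl(2B^{-\dist(u,y_i)}+\eta^{i-j}B^{\dep(u)}(\beta_ux_v+\gamma_ux_v^2)\Bigr).
\]
Since $i>j$, we can fix $\eta$ so small that the second summand has absolute value at most $B^{-n}$ for all such pairs. The score is then between $B^{-\dist(u,v)}$ and $3B^{-\dist(u,v)}$.
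\item \textbf{Case 3: $i\ne j$ and $u$ does not reach $v$.} Here $z_u[i]=-R$. With $\eta$ fixed, a large enough $R$ makes all these scores negative.\qedhere
\end{itemize}
\end{proof}

\section{Ranking Embeddings Parameterized by Treewidth}

We now turn to approximate ranking. The following bound does not need acyclicity.

\begin{theorem}\label{thm:tw}
Let $0<\eps\le1$ and $\Lambda=\eps^{-1}\log n$, where $n\ge4$. Every $n$-vertex directed graph of treewidth at most $t$, where $t\ge1$, has a $(1+\eps)$-ranking embedding of dimension
\[
\eps^{-2}\log^5n\cdot\bigl(\log(4/\eps)\bigr)^{O(\min\{t,\sqrt{t\log\Lambda}\})}.
\]
\end{theorem}

The score of $(u,v)$ will count how many radii in a geometric sequence are at least $\dist(u,v)$, approximately. Each radius is tested by an OR over the vertices of one bag. We replace this OR by a polynomial, bound the $\gamma_2$ norm of the result, and reduce the dimension at the end. Write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$.

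\begin{lemma}\label{lem:poly}
For every integer $\kappa\ge1$ and $0<\delta\le1/2$, there are $D=O(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\})$ and a polynomial $p$ of degree at most $D$ such that $\|p\|_1\le7^D$, $p(0)=1$, and $|p(j/\kappa)|\le\delta$ for all $j\in[\kappa]$.
\end{lemma}

The degree bound is due to Buhrman, Cleve, de Wolf and Zalka \cite{bcwz}. Appendix~\ref{app:poly} gives a proof that also tracks the coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Take the decomposition of Theorem~\ref{thm:shallow}, and assign each vertex $v$ to a node $\tau(v)$ whose bag contains it. Let $\kappa=3t+3$, and pad each bag $B_z$ to a list of exactly $\kappa$ vertices, allowing repetitions. If $z$ is the lowest common ancestor of $\tau(u)$ and $\tau(v)$, then
\begin{equation}\label{eq:hub}
\dist(u,v)=\min_{s\in B_z}\bigl(\dist(u,s)+\dist(s,v)\bigr).
\end{equation}
Indeed, the original bag meets every path from $u$ to $v$, and by the triangle inequality the padding cannot lower the minimum.

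\paragraph{Score construction.}
Let $J=\lceil4/\eps\rceil$ and $\eta=1/J$, so that $(1+\eta)(1+2\eta)\le1+\eps$. The set of radii is
\[
\mathcal R=\{1/2\}\cup\{(1+\eta)^i:0\le i\le\lceil\log_{1+\eta}n\rceil\},\qquad|\mathcal R|=O(\Lambda).
\]
For $r\in\mathcal R$ and $s\in V$, define a $0/1$ matrix $Z_{r,s}$ by
\[
Z_{r,s}(u,v)=1\iff\Bigl\lfloor\frac{\dist(u,s)}{\eta r}\Bigr\rfloor+\Bigl\lfloor\frac{\dist(s,v)}{\eta r}\Bigr\rfloor\le J .
\]
Let $Y_r(u,v)=\max_{s\in B_z}Z_{r,s}(u,v)$, with $z$ as in \eqref{eq:hub}. Then
\begin{equation}\label{eq:test}
\dist(u,v)\le r\implies Y_r(u,v)=1,\qquad\dist(u,v)\ge(1+2\eta)r\implies Y_r(u,v)=0.
\end{equation}
Put $F=\sum_{r\in\mathcal R}Y_r$.

\paragraph{Correctness.}
By \eqref{eq:test}, $F$ is at least $1$ on reachable pairs and is $0$ on the others. Suppose that $(1+\eps)\dist(u,v)<\dist(u',v')$, and let $r^*$ be the least radius with $r^*\ge\dist(u,v)$. Then $(1+2\eta)r^*\le\dist(u',v')$. This follows from $r^*=1/2$ if $u=v$, and from $r^*\le(1+\eta)\dist(u,v)$ otherwise. So $Y_r(u,v)=1$ for all $r\ge r^*$, and $Y_r(u',v')=0$ for all $r\le r^*$. Hence $F(u,v)\ge F(u',v')+1$.

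It follows that if $X$ is entrywise within $2/5$ of $F$, then $X(u,v)-1/2$ is a valid score. We obtain a ranking embedding of dimension at most $\rank_{2/5}(F)+1$.

\paragraph{Dimension bound.}
The nonzero rows and columns of $Z_{r,s}$ come from the matrix $[x\le y]$ on $\{0,\dots,J\}$. Split the ones of that matrix according to the most significant bit in which $x$ and $y$ differ, keeping $x=y$ as a separate class. Each class is a union of all-ones blocks with disjoint rows and disjoint columns. Therefore
\[
\gamma_2(Z_{r,s})\le\lambda:=1+\lceil\log(J+1)\rceil=O(\log(4/\eps)).
\]
The average $N_{r,z}=\frac1\kappa\sum_{s\in B_z}Z_{r,s}$ also has $\gamma_2$ norm at most $\lambda$. Take $p$ and $D$ from Lemma~\ref{lem:poly} with $\delta=1/(5|\mathcal R|)$. Applying $p$ entrywise gives $\gamma_2(1-p(N_{r,z}))\le1+(7\lambda)^D$.

Let $V_z$ be the set of vertices assigned to the subtree of $z$. Let $E_z$ be the indicator matrix of $V_z\times V_z$ minus those of $V_{z'}\times V_{z'}$ over all children $z'$ of $z$. Then $\gamma_2(E_z)\le2$, and $E_z$ indicates the pairs whose lowest common ancestor is $z$. Consequently
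\[
\widetilde Y_r=\sum_zE_z\circ\bigl(1-p(N_{r,z})\bigr)
\]
is entrywise within $\delta$ of $Y_r$. Nodes of equal depth have disjoint sets $V_z$, so their terms form a block-diagonal matrix. Summing over the $O(\log n)$ depths gives $\gamma_2(\widetilde Y_r)=O((7\lambda)^D\log n)$.

Thus $\sum_r\widetilde Y_r$ is within $1/5$ of $F$ and has $\gamma_2$ norm $O(\Lambda(7\lambda)^D\log n)$. By Lemma~\ref{lem:jl},
\[
\rank_{2/5}(F)=O\bigl(\Lambda^2(7\lambda)^{2D}\log^3n\bigr).
\]
Since $D=O(\min\{t,\sqrt{t\log\Lambda}\})$, the theorem follows.
\end{proof}

In a DAG of depth $h\ge1$, distinct finite distances differ by a factor greater than $1+1/h$. So we may take $\eps=1/h$.

\begin{corollary}\label{cor:depth}
A DAG of depth $h$ and treewidth $t$ has an exact ranking embedding of dimension $h^2\log^5n\cdot(\log4h)^{O(t)}$.
\end{corollary}

\section{Lower Bounds on Embedding Dimension}

We first treat exact ranking, where a classical obstruction from voting theory is enough. We then develop the gadget behind our main lower bounds.

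\subsection{Lower Bound for Exact Ranking}

Bogomolnaia and Laslier \cite{bl} showed that the $m$ cyclic shifts of a ranking need Euclidean dimension at least $m-1$; see also \cite{thorburn}. We observe that these shifts occur in a very simple hierarchy, and we include a short proof of the inner-product form of their bound.

\begin{theorem}\label{thm:cyclic}
For every $m\ge2$, there is a reduced planar DAG with $n=4m$ vertices, maximum degree at most $3$, treewidth at most $3$, and $k=m-1$ cross-edges, such that every exact ranking embedding has dimension at least $m=n/4=k+1$.
\end{theorem}

\begin{proof}
Start with the tree formed by a path $q_1\to\dots\to q_{2m}$ and the paths $q_j\to z_j\to p_j$ for $j\in[m]$. Add the cross-edges $q_{m+j+1}\to p_j$ for $j\in[m-1]$. No edge is implied by the others, and all degrees are at most $3$. Deleting $q_{m+1}$ leaves a subdivided ladder with a pendant path. This graph has treewidth at most $2$, and both neighbors of $q_{m+1}$ lie on its outer face. So the DAG is planar and has treewidth at most $3$. For $i,j\in[m]$,
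\[
\dist(q_i,p_j)=2+\bigl((j-i)\bmod m\bigr).
\]

We show that the positive matrix $S_{ij}=\langle a_{q_i},b_{p_j}\rangle$ is nonsingular. Let $T_{ij}=S_{ij}-S_{i,j-1}$, with indices modulo $m$. The rows of $T$ sum to zero, and the ranking condition gives $T_{ij}<0$ for $j\ne i$.

Suppose that $\mu^\top S=0$ for some $\mu\ne0$, so that also $\mu^\top T=0$. Since $S$ is positive, the set $P=\{i:\mu_i>0\}$ is neither empty nor all of $[m]$. For $i\in P$ we have $\sum_{j\in P}T_{ij}=-\sum_{j\notin P}T_{ij}>0$, and for $i\notin P$ we have $\sum_{j\in P}T_{ij}<0$. Hence $\sum_i\mu_i\sum_{j\in P}T_{ij}>0$, contradicting $\mu^\top T=0$.
\end{proof}

Two variants preserve the order in which each $q_i$ sees the $p_j$, and hence the bound $m$. First, replace each $q_j\to z_j\to p_j$ by a single edge. The tree formed by the long path, the edges $q_{m+j+1}\to p_j$ and the edge $q_m\to p_m$ then leaves no cross-edges. So the word ``reduced'' cannot be dropped from Theorem~\ref{thm:cross}. Second, replace $q_{m+1},\dots,q_{2m}$ by internally disjoint paths of length $j+2$ from $q_m$ to $p_j$, for $j<m$. Deleting $q_m$ now leaves a forest, which gives the bound $\Omega(\sqrt n)$ at treewidth $2$.

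\subsection{Treewidth-Parameterized Lower Bounds}

\begin{theorem}\label{thm:lb}
Fix constants $\eps_0,\xi>0$, and let $n$ be sufficiently large. The implied constants below may depend on $\eps_0$ and $\xi$.
\begin{enumerate}
\item[(a)] Let $n^{-1/8}\le\eps\le\eps_0$, $4\le t\le\log n$ and $\Lambda=\eps^{-1}\log n$. There is an $n$-vertex DAG of treewidth at most $t$ for which the dimension $d$ of every $(1+\eps)$-ranking embedding satisfies
\[
d=\Omega(\Lambda^2)\qquad\text{and}\qquad\log d=\Omega\bigl(\log\Lambda+\sqrt{t\log\Lambda}\bigr).
\]
\item[(b)] Let $2\log n\le h\le n^{1/8}$. There is an $n$-vertex DAG of treewidth at most $4$ and depth at most $h$ whose exact ranking embeddings have dimension $\Omega(h^2)$.
\item[(c)] There is an $n$-vertex DAG of treewidth $(\log n)^{O(1)}$ whose $(1+\eps_0)$-ranking embeddings have dimension $2^{\Omega(\log^{1-\xi}n)}$.
\end{enumerate}
\end{theorem}

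Every query in our graph will see the same sequence of \emph{marker} documents, whose scores cut the real line into bands. Other documents, the \emph{probes}, fall into one of two prescribed bands according to an entry of a Boolean matrix. If many queries make the same band narrow, the probes yield a nearly diagonal matrix, which has high rank. If few do, the probes approximate any matrix that we have planted in the graph.

\paragraph{Construction.}
The parameters are a factor $c\ge1$, an odd integer $L=2K+3\ge5$, a power of two $m\ge2$, and an $m\times m$ Boolean matrix $M$ whose ones are covered by $\rho\ge0$ all-ones submatrices. Let $I$ be the $m\times m$ identity matrix and $\bar I$ its Boolean complement. Put $A=[\,M\mid I\mid\bar I\,]$ and $\Delta=2\log m$. All paths added below have new internal vertices.

Create a query $q_i$ for each row of $A$ and a vertex $p_j$ for each column. We first arrange that
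\begin{equation}\label{eq:realize}
\dist(q_i,p_j)=\Delta\ \text{ if }A_{ij}=1,\qquad\dist(q_i,p_j)=\infty\ \text{ if }A_{ij}=0.
\end{equation}
\begin{enumerate}
\item \textbf{Columns of $M$.} For each of the $\rho$ submatrices, add a \emph{hub}. It has an edge from $q_i$ for each row $i$ of the submatrix, and a path of length $\Delta-1$ to $p_j$ for each column $j$.
\item \textbf{Columns of $I$.} Add a path of length $\Delta$ from $q_i$ to the vertex of the $i$th column of $I$.
\item \textbf{Columns of $\bar I$.} Take two copies of the complete binary tree with $m$ leaves, and write $z^\uparrow,z^\downarrow$ for the copies of a node $z$. The first copy is directed toward its root, and its leaves are the queries. The second is directed away from its root, and its leaves are the vertices of the columns of $\bar I$. For each ordered pair of siblings $(z,z')$ at height $g$, where leaves have height $0$, add a path of length $\Delta-2g$ from $z^\uparrow$ to $z'^\downarrow$. The $i$th query then reaches exactly the leaves other than the $i$th, each by a path of length $\Delta$.
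\end{enumerate}
Next define $\ell_0=\Delta+1$ and $\ell_{y+1}=\lfloor c\ell_y\rfloor+1$. Thus $\ell_{y+1}>c\ell_y$ and $\ell_y\le c^y(\Delta+1+y)$. Add a vertex $o$ with an edge from every query, and then the following vertices.
\begin{enumerate}
\item[4.] \textbf{Markers.} For $0\le y\le L$, add $r_y$ with a path of length $\ell_{2y}-1$ from $o$.
\item[5.] \textbf{Probes.} For each column $j$ of $A$ and all $1\le y<y'\le L$, add $v_{j,y,y'}$ with a path of length $\ell_{2y-1}-\Delta$ from $p_j$ and a path of length $\ell_{2y'-1}-1$ from $o$.
\end{enumerate}
Call the resulting DAG $G(M,L,c)$. By \eqref{eq:realize},
\begin{equation}\label{eq:distances}
\dist(q_i,r_y)=\ell_{2y},\qquad
\dist(q_i,v_{j,y,y'})=\begin{cases}\ell_{2y-1}&A_{ij}=1,\\ \ell_{2y'-1}&A_{ij}=0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:size}
$G(M,L,c)$ has treewidth at most $\rho+4$, depth $\ell_{2L}$, and $O(\rho m\log m+mL^2\ell_{2L})$ vertices.
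\end{lemma}

\begin{proof}
The depth and size follow directly from the construction. Deleting $o$ and the hubs leaves the graph of step 3 with trees attached at single vertices, together with some separate trees. So it suffices to show that the graph of step 3 has treewidth at most $3$.

Replace its added paths by edges, and add the edge $z^\uparrow z^\downarrow$ for every node $z$. For an internal node $z$ with children $x,y$, the six copies of these nodes now span a $K_{3,3}$ with sides $\{z^\uparrow,x^\downarrow,y^\downarrow\}$ and $\{z^\downarrow,x^\uparrow,y^\uparrow\}$. The whole graph arises from these copies of $K_{3,3}$ by repeatedly gluing along one edge. The graph $K_{3,3}$ has treewidth $3$, and this bound is preserved by such gluing and by deleting or subdividing edges.
\end{proof}

Fix a $c$-ranking embedding of $G(M,L,c)$ of dimension $d$. For a query $q$, let $\theta_y(q)=\langle a_q,b_{r_y}\rangle$; we omit $q$ when it is clear. We have $\theta_0>\theta_1>\dots>\theta_L$. For $y\in[L]$, \emph{band $y$} of $q$ is the interval $(\theta_y,\theta_{y-1})$, and its width is $w_y=\theta_{y-1}-\theta_y$. By \eqref{eq:distances} and the ranking condition,
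\begin{equation}\label{eq:band}
\langle a_{q_i},b_{v_{j,y,y'}}\rangle\ \text{ lies in band $y$ of $q_i$ if $A_{ij}=1$, and in band $y'$ if $A_{ij}=0$.}
\end{equation}
The bands $2,\dots,L-1$ are \emph{inner}, and their total width is $W=\theta_1-\theta_{L-1}$. An inner band $y$ is \emph{$\alpha$-narrow} for $q$ if $w_y(q)\le\alpha W(q)$.

The next lemma uses the standard trace bound for nearly diagonal matrices (see \cite{alon}). It needs both $I$ and $\bar I$, because the bulk of the width may lie on either side of the narrow band.

\begin{lemma}\label{lem:narrow}
Let $0<\alpha\le1/3$. If an inner band $y$ is $\alpha$-narrow for $N$ queries, then
\[
d\ge\min\Bigl\{\frac N4,\frac1{18\alpha^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume that $N\ge1$. Since $W=(\theta_1-\theta_{y-1})+w_y+(\theta_y-\theta_{L-1})$, for each of the $N$ queries the first or the last summand is at least $W/3$. Choose a set $Q$ of $N'\ge N/2$ query indices for which the same alternative holds. For each $i\in Q$ we select a probe $v(i)$.
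\begin{itemize}
\item \textbf{Case 1: $\theta_1-\theta_{y-1}\ge W/3$.} Let $v(i)=v_{j,1,y}$, where $j$ is the $i$th column of $I$. By \eqref{eq:band}, its score is above $\theta_1$ for $q_i$, and in band $y$ for every other query.
\item \textbf{Case 2: $\theta_y-\theta_{L-1}\ge W/3$.} Let $v(i)=v_{j,y,L}$, where $j$ is the $i$th column of $\bar I$. Its score is below $\theta_{L-1}$ for $q_i$, and in band $y$ for every other query.
\end{itemize}
In both cases, the matrix $\bigl(\langle a_{q_i},b_{v(i')}-b_{r_y}\rangle\bigr)_{i,i'\in Q}$ has rank at most $d$. In row $i$, the diagonal entry has absolute value at least $W(q_i)/3$, and every other entry has absolute value at most $\alpha W(q_i)$. Dividing each row by its diagonal entry gives a matrix $X$ with unit diagonal and all other entries in $[-3\alpha,3\alpha]$.

The trace of a matrix is at most the sum of its singular values. By Cauchy--Schwarz,
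\[
N'^2=(\operatorname{tr}X)^2\le d\,\|X\|_F^2\le d\,(N'+9\alpha^2N'^2).
\]
Hence $d\ge\frac12\min\{N',1/(9\alpha^2)\}$.
\end{proof}

\begin{corollary}\label{cor:quadratic}
If $m\ge L^3$, then $d\ge(L-2)^2/18$.
\end{corollary}

\begin{proof}
Every query has an inner band that is $\frac1{L-2}$-narrow. Some band plays this role for at least $m/L\ge L^2$ queries, and Lemma~\ref{lem:narrow} applies.
\end{proof}

Lemma~\ref{lem:narrow} also shows that few queries can have band widths that grow or decay quickly. This is what lets us recover numerical information from a ranking.

\begin{lemma}\label{lem:approx}
If $\delta\ge(6\sqrt d)^{1/K}-1$, then $\rank_\delta(M)\le dL^2$.
\end{lemma}

\begin{proof}
Let $\alpha=1/(6\sqrt d)$. Since $1/(18\alpha^2)=2d>d$, Lemma~\ref{lem:narrow} shows that each inner band is $\alpha$-narrow for at most $4d$ queries. Call a query \emph{regular} if none of its inner bands is $\alpha$-narrow. All but at most $4dL$ queries are regular.

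Fix a regular query $q_i$. The middle band $\mu=K+2$ has $K$ inner bands on each side. The sums $S_l=w_\mu+\dots+w_{\mu+l}$ satisfy $S_0>\alpha W$ and $S_K\le W$. So for some $l\in[K]$ we have $S_l\le\alpha^{-1/K}S_{l-1}\le(1+\delta)S_{l-1}$, that is, $w_{\mu+l}\le\delta S_{l-1}$. The same argument applies on the other side of $\mu$. We obtain inner bands $y<\mu<y'$ such that
\[
\max\{w_y,w_{y'}\}\le\delta g,\qquad\text{where}\quad g=\sum_{y<z<y'}w_z=\theta_y-\theta_{y'-1}.
\]
For each column $j$ of $M$, define
\[
X_{ij}=\frac1g\,\bigl\langle a_{q_i},\,b_{v_{j,y,y'}}-b_{r_{y'-1}}\bigr\rangle .
\]
By \eqref{eq:band}, $X_{ij}\in(1,1+\delta)$ if $M_{ij}=1$, and $X_{ij}\in(-\delta,0)$ if $M_{ij}=0$. For a query that is not regular, let the corresponding row of $X$ be that of $M$.

The matrix $X$ is entrywise within $\delta$ of $M$. The regular rows that use a given pair $(y,y')$ span a space of dimension at most $d$, and there are $K^2$ possible pairs. Hence $\rank X\le dK^2+4dL\le dL^2$.
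\end{proof}

It remains to plant a matrix that has a small cover and large approximate rank. For $f:\{0,1\}^k\to\{0,1\}$, let $\deg_\delta(f)$ be the least degree of a real polynomial within $\delta$ of $f$ at every point. The \emph{pattern matrix} $M_f$ has $4^k$ rows $x\in\{0,1\}^{k\times2}$, has $4^k$ columns $(\sigma,z)\in\{1,2\}^k\times\{0,1\}^k$, and has entries
\[
f(x_{1,\sigma_1}\oplus z_1,\dots,x_{k,\sigma_k}\oplus z_k).
\]
If $f$ is a DNF with $s$ terms of width at most $\omega$, then $s4^\omega$ all-ones submatrices cover the ones of $M_f$. To obtain them, choose a term and fix $\sigma_i$ and $x_{i,\sigma_i}$ for each of its variables, which determines the required $z_i$. We use three known results.

\begin{theorem}[Sherstov {\cite[Theorem 1.4]{pattern}}]\label{thm:pattern}
For $0\le\delta'\le\eps'<1$, the sign matrix $1-2M_f$ satisfies
\[
\rank_{\delta'}(1-2M_f)\ge\Bigl(\frac{\eps'-\delta'}{1+\delta'}\Bigr)^2\,2^{\deg_{\eps'/2}(f)}.
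\]
\end{theorem}

Taking $\delta'=2\delta$ and $\eps'=4\delta$ gives, for $0<\delta<1/4$,
\begin{equation}\label{eq:pattern}
\rank_\delta(M_f)+1\ge\delta^2\,2^{\deg_{2\delta}(f)}.
\end{equation}

\begin{theorem}[\cite{bcwz}; see also \cite{dewolf}]\label{thm:or}
For $2^{-k}\le\delta\le1/3$, we have $\deg_\delta(\mathrm{OR}_k)=\Theta(\sqrt{k\log(1/\delta)})$.
\end{theorem}

\begin{theorem}[Sherstov \cite{dnf}]\label{thm:dnf}
For every constant $\xi>0$, there are DNFs $f_k$ on $k$ variables, of constant width and polynomial size, with $\deg_{1/3}(f_k)=\Omega(k^{1-\xi})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $m$ be the power of two in $(\sqrt n/2,\sqrt n]$, so that $\Delta\le\log n$. In each part we will have
\[
L=O(n^{1/8}\log n),\qquad c^{2L}\le n^{1/10},\qquad\rho=(\log n)^{O(1)}.
\]
Then $m\ge L^3$, so Corollary~\ref{cor:quadratic} applies. By Lemma~\ref{lem:size}, the graph has at most $n^{1/2+3/8+1/10}(\log n)^{O(1)}\le n$ vertices, and we pad it with isolated vertices. A pattern matrix with $4^k\le m$ is enlarged to size $m\times m$ by repeating rows and columns. This changes neither its approximate rank nor the size of its cover.

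\smallskip\noindent\textbf{Part (a).}
Let $c=1+\eps$, and let $L$ be the largest odd integer with $c^{2L}\le n^{1/10}$. Then $L$ and $K$ are $\Theta(\Lambda)$. Let $k=\lfloor(t-4)/4\rfloor$, so that $4^k\le\sqrt n/4\le m$. Take $M=M_{\mathrm{OR}_k}$, or $M=0$ if $k=0$. We can use $\rho=4k$, so the treewidth is at most $t$. Corollary~\ref{cor:quadratic} gives $d=\Omega(\Lambda^2)$.

It remains to show that $\log d=\Omega(\sqrt{t\log\Lambda})$. Put $\delta=K^{-1/3}$.
\begin{itemize}
\item \textbf{Case 1: $k<\log(1/\delta)$.} Then $t=O(\log\Lambda)$, and the claim follows from $d=\Omega(\Lambda^2)$.
\item \textbf{Case 2: $\ln d>K^{2/3}$.} Since $t\le\log n=O(K)$, we have $\sqrt{t\log\Lambda}=O(\sqrt{K\log K})=O(\log d)$.
\item \textbf{Case 3: neither holds.} For large $n$,
\[
(6\sqrt d)^{1/K}-1\le\exp\bigl(2K^{-1}+\tfrac12K^{-1/3}\bigr)-1\le\delta,
\]
and $2^{-k}\le2\delta\le1/3$. Lemma~\ref{lem:approx}, inequality \eqref{eq:pattern} and Theorem~\ref{thm:or} give
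\[
dL^2+1\ge\delta^2\,2^{\Omega(\sqrt{k\log K})}.
\]
Both $L^2$ and $\delta^{-2}$ are $O(d)$, and $k=\Omega(t)$ because $k\ge1$. The claim follows.
\end{itemize}

\noindent\textbf{Part (b).}
Take $c=1$, $M=0$ and $\rho=0$. The depth is $\ell_{2L}=\Delta+1+2L$. Let $L$ be the largest odd integer for which this is at most $h$. Since $\Delta\le h/2$, we have $L=\Theta(h)$, and Corollary~\ref{cor:quadratic} gives $d=\Omega(h^2)$.

\smallskip\noindent\textbf{Part (c).}
We may assume that $\xi<1$. Take $c=1+\eps_0$ and $L$ as in part (a), so that $K=\Theta(\log n)$. Let $k=\lfloor\frac12\log m\rfloor$ and $M=M_{f_k}$, with $f_k$ from Theorem~\ref{thm:dnf}. Then $\rho$, and hence the treewidth, is $(\log n)^{O(1)}$. If $(6\sqrt d)^{1/K}>7/6$, then $d=n^{\Omega(1)}$. Otherwise, Lemma~\ref{lem:approx} and \eqref{eq:pattern} with $\delta=1/6$ give $36(dL^2+1)\ge2^{\Omega(k^{1-\xi})}$, as required.
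\end{proof}

For constant $\eps$ we have $\log\Lambda=\Theta(\log\log n)$, and Theorems~\ref{thm:tw} and~\ref{thm:lb}(a) meet. (A $2$-ranking embedding is also a $c$-ranking embedding for every $c>2$.)

\begin{corollary}\label{cor:main}
Fix $c>1$. For $4\le t\le\log n$, the least dimension in which all $n$-vertex DAGs of treewidth at most $t$ have $c$-ranking embeddings is
\[
2^{\Theta(\log\log n+\sqrt{t\log\log n})}.
\]
In particular, this dimension is polylogarithmic in $n$ if and only if $t=O(\log\log n)$.
\end{corollary}

Some gaps remain. When both $t$ and $1/\eps$ grow, our two bounds on $\log d$ differ by a factor of up to $O(\log\log(4/\eps))$. We have not determined the power of $\log n$ at fixed treewidth. For exact ranking at treewidth $2$, we know only that the answer lies between $\Omega(\sqrt n)$ and $n$.

\appendix

\section{Other Related Works}\label{app:related}

\paragraph{Order-preserving representations.}
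Weller et al.\ \cite{weller} define the row-wise order-preserving rank of a relevance matrix, and show that for binary relevance it is within one of the sign rank. For real matrices the analogous parameter is called monotone rank, and Lienkaemper \cite{lienkaemper} bounds it from below using sign rank. Agarwal et al.\ \cite{multivec} use the sign rank of pattern matrices to separate single-vector from multi-vector retrieval. Our use of pattern matrices is different: the matrices we plant have sign rank at most $\rho+1$, and become hard only because Lemma~\ref{lem:approx} forces an entrywise approximation. The idea of ordering only those distances that differ by a given factor comes from the ordinal embeddings of Alon et al.\ \cite{ordinal}, which map a metric into a metric by a single map.

\paragraph{Labeling and communication.}
Graphs of treewidth $t$ have exact distance labels of $O(t\log^2n)$ bits \cite{labels}, based on the separator identity \eqref{eq:hub}. Our lower bounds therefore reflect a limitation of inner-product scoring, since short labels with a general decoder can rank exactly. Approximating the OR over a bag in Section~5 is the polynomial counterpart of the quantum search protocol for set intersection \cite{bcw}.

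\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We use a product of Chebyshev polynomials, in the style of \cite{algpoly}. Let $\ell=\lceil\log(1/\delta)\rceil$. If $\ell\ge\kappa$, take $p(x)=\prod_{j=1}^\kappa(1-\kappa x/j)$. It has degree $\kappa$, vanishes at every $j/\kappa$ with $j\in[\kappa]$, and has $\|p\|_1=\binom{2\kappa}{\kappa}\le7^\kappa$.

Now suppose that $\ell<\kappa$, and let $T_m$ be the Chebyshev polynomial of degree $m$. For $j\in[\ell]$, put
\[
m_j=\bigl\lceil\sqrt{\kappa/j}\,\bigr\rceil,\qquad
\beta_j=\frac\kappa j\Bigl(1-\cos\frac\pi{2m_j}\Bigr)\le\frac{\pi^2}8<2,\qquad
p_j(x)=T_{m_j}(1-\beta_jx).
\]
Then $p_j(0)=1$, $p_j(j/\kappa)=0$, and $|p_j|\le1$ on $[0,1]$. Next put $\zeta=\ell/\kappa$, $m_0=\lceil(\ell+1)/\sqrt\zeta\,\rceil$, and
\[
p_0(x)=\frac{T_{m_0}(1+\zeta-x)}{T_{m_0}(1+\zeta)}.
\]
The denominator is at least $\frac12(1+\sqrt\zeta)^{m_0}\ge2^{m_0\sqrt\zeta-1}\ge2^\ell$. So $p_0(0)=1$ and $|p_0|\le\delta$ on $[\zeta,1]$.

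The product $p=p_0p_1\cdots p_\ell$ has $p(0)=1$, vanishes at $j/\kappa$ for $1\le j\le\ell$, and has absolute value at most $\delta$ at $j/\kappa$ for $\ell<j\le\kappa$. Its degree is $D=\sum_{j=0}^\ell m_j=O(\sqrt{\kappa\ell})$.

Finally, each Chebyshev polynomial above is evaluated at a linear polynomial $y$ with $\|y\|_1\le3$. The recurrence $T_{m+1}(y)=2yT_m(y)-T_{m-1}(y)$ gives $\|T_m(y)\|_1\le7^m$ by induction. Since $\|\cdot\|_1$ is submultiplicative, $\|p\|_1\le7^D$.\qed

\end{document}
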